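\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{Learning with Path Norm Constrained Two-layer Neural Networks:\\
An Elementary Proof of the Fast Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{liu2024} show that two-layer ReLU networks with bounded path norm learn a
Barron function at the rate $\mathcal{O}(d^{1/3}n^{-\frac{d+2}{2d+2}})$, however
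large the width and with unbounded labels. Their proof combines the metric entropy
of convex hulls, chaining, Talagrand's inequality, localization, and truncation of
the labels. We give a short, self-contained proof that uses none of these. First,
we sort networks by how much weight they put near each direction. This splits the
path norm ball into $\exp((6/\epsilon)^d)$ cells, each with Rademacher complexity
of order $\epsilon\sqrt{\log(2d)/n}$. Second, an induction on the sample size
bounds the exponential moment of the sample error on a cell by a Rademacher
average. A union bound over the cells completes the proof. The result holds for
every $d\geqslant1$ with explicit constants, has $\sqrt{\log 2d}$ in place of
$d^{1/3}$, and contains no truncation error.
\end{abstract}

\section{Introduction}

Counting neurons says little about a network that has more neurons than training
points. The size of the weights is a more useful measure of capacity, and for
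two-layer ReLU networks a standard choice is the path norm \citep{neyshabur2015}.
Its function space is the Barron space \citep{barron1993,bach2017,e2022}, in which
a few lines of Rademacher calculus give an excess risk of order $n^{-1/2}$.

Rates faster than $n^{-1/2}$ have needed much more work, especially when the
constant must grow slowly with the input dimension $d$. The main theorem of
\citet[Section 4.3]{liu2024} is a result of this kind. We show that it follows from
the same Rademacher calculation as the slow rate, applied to suitable pieces of the
hypothesis class.

\subsection{Problem setting}

The data $\bm z=\{z_i=(\bm x_i,y_i)\}_{i=1}^n$ are independent draws from a Borel
probability measure $\rho$ on $X\times\mathbb{R}$, with $X\subset\mathbb{R}^d$
compact. We write $\rho_X$ for the law of $\bm x$ and
$f_\rho(\bm x)=\E[y\mid\bm x]$ for the target function. With
$\sigma_{\bm w}(\bm x):=\max\{0,\langle\bm w,\bm x\rangle\}$, a network of width $m$
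and its $\ell_1$-path norm are
\[
 f_{\bm\theta}=\frac1m\sum_{k=1}^m a_k\sigma_{\bm w_k}\,,\qquad
 \|\bm\theta\|_{\cP}=\frac1m\sum_{k=1}^m|a_k|\,\|\bm w_k\|_1\,,\qquad
 \bm\theta=\{(a_k,\bm w_k)\}_{k=1}^m\,.
\]
A bias is represented by a constant coordinate of $\bm x$, which counts towards
$d$. The labels may be unbounded, subject to the following condition.

\emph{Moment hypothesis:} For some $C>0$ and $M\geqslant1$,
\begin{equation}\label{eq:moment}
 \E\big[|y|^p\mid\bm x\big]\leqslant C\,p!\,M^p
 \qquad\text{for all integers } p\geqslant1 \text{ and all } \bm x\in X\,.
\end{equation}

\subsection{Contributions and technical challenges}

A proof must exploit the fact that neurons have only $d$ parameters, without
paying a large constant in $d$. It also needs a deviation bound that is sensitive
to the variance and tolerates unbounded labels. We meet each need with one short
argument.
\begin{itemize}
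\item \emph{Cells of small complexity} (Proposition~\ref{prop:cells}). We group the
neurons by direction and put two networks in the same cell if they give nearly the
same total weight to each group. Within a cell, the Rademacher supremum is
essentially a fixed average of suprema over single groups, so linearity of
expectation bounds it. This replaces the convex hull entropy theorem, chaining, and
localization.
\item \emph{Exponential symmetrization} (Lemma~\ref{lem:sym}). If every member of a
family of random variables has exponential moment at most one, then the
logarithmic exponential moment of the supremum of their sample sums is at most a
weighted Rademacher average. This replaces Talagrand's inequality and the
truncation of the labels.
\end{itemize}
The remaining ingredients are Maurey's sampling argument and three textbook facts:
the contraction inequality, the bound on a maximum of finitely many Rademacher
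sums, and the volume bound for nets. We prove these too, so the proof of the main
theorem relies on no cited result.

\subsection{Organization and notations}

Section~\ref{sec:related} reviews earlier proofs and the ideas we borrow.
Section~\ref{sec:erm} defines the estimator, and Section~\ref{sec:main} states the
results. Section~\ref{sec:frame} derives the main theorem from a few estimates,
which are proved in Appendices~\ref{app:cells} and~\ref{app:main}. The textbook
facts are in Appendix~\ref{app:aux}.

Throughout, $\xi,\xi_1,\dots,\xi_n$ are independent uniform signs, independent of
the data, and $\E_\xi$ averages over the signs only. An $\epsilon$-net of a set $T$
is a subset of $T$ that comes within $\ell_1$-distance $\epsilon$ of every point of
$T$. Logarithms are natural.

\section{Related Works and Preliminaries}\label{sec:related}

\noindent{\bf Barron space and path norm:}
The Barron norm $\|f\|_{\mathcal B}$ is the infimum of $\E_\mu[|a|\|\bm w\|_1]$ over
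all probability measures $\mu$ with $f=\E_{(a,\bm w)\sim\mu}[a\sigma_{\bm w}]$ on $X$
\citep{e2022}. Let $\cG_R:=\{f_{\bm\theta}:\|\bm\theta\|_{\cP}\leqslant R\}$. By
homogeneity of the ReLU, for every width $m$ this class lies in
\[
 \cH_R:=\Big\{\text{finite sums }\sum_k c_k\sigma_{\bm w_k}\;:\;
 \|\bm w_k\|_1=1,\ \sum_k|c_k|\leqslant R\Big\}\,.
\]

\noindent{\bf Fast rates for two-layer networks:}
\citet{liu2024} bound the metric entropy of $\cG_R$ by tracking constants through
the convex hull theorem \citep[Theorem 2.6.9]{vdvw1996}; see also \citet{ball1990}.
They then apply chaining and a localized form \citep{wu2007} of the inequality of
\citet{talagrand1996} to truncated labels, and control the truncation by
sub-Weibull concentration. \citet{yang2024} reach the minimax exponent, up to a
logarithm, for bounded labels. They use optimal approximation rates, local
complexities, and a localized uniform law. \citet{li2026} extend that analysis to
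sub-Gaussian noise by generic chaining. These two results have a better exponent,
but their constants depend on $d$ in an unspecified way and their noise assumptions
are stronger than Eq.~\eqref{eq:moment}. They therefore do not imply the theorem
considered here.

\noindent{\bf Convex hulls:}
Grouping nearby atoms is a classical way to improve on plain random sampling
\citep{makovoz1996}. The closest single-scale argument we know is that of
\citet{bousquet2002}. They project onto the span of a net of the base class and
bound the local Gaussian complexity of the hull by the modulus of continuity on the
base class. That modulus involves a maximum over all groups. It is estimated by
chaining, which here would cost a factor $\sqrt{d\log(1/\epsilon)}$, and a
localization theorem is still needed afterwards. Fixing the weights of the groups
turns the maximum into an average and makes the projection unnecessary.

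\noindent{\bf Exponential moments of suprema:}
The scheme of splitting a class into cells and adding up exponential moments comes
from prediction under logarithmic loss \citep{opper1999,cesa2001}.
\citet{grunwald2019} use it for excess risk, with Talagrand's inequality on each
cell, and \citet{mourtada2023} uses it for Gaussian models. Their cells are metric
balls, so counting them requires an entropy bound. Lemma~\ref{lem:sym} is an
analogue for empirical processes of the bound on the Wills functional by the
Gaussian width \citep{mcmullen1991,vitale1996}. Proving such an inequality for one
variable and then tensorizing follows \citet{maurey1991} and \citet{samson2007}.
The use of a negative quadratic term in place of localization follows
\citet{liang2015}; see \citet{kanade2022} for exponential tails.

\section{Empirical risk minimization in a path norm ball}\label{sec:erm}

For $\lambda\geqslant0$, the estimator is
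\begin{equation}\label{eq:erm}
 \bm\theta^\star\in\argmin_{\|\bm\theta\|_{\cP}\leqslant R}\;
 \frac1n\sum_{i=1}^n\big(f_{\bm\theta}(\bm x_i)-y_i\big)^2
 +\lambda\|\bm\theta\|_{\cP}\,.
\end{equation}
A minimizer exists, because normalizing $\|\bm w_k\|_1=1$ makes the feasible set
compact. As in \citet{liu2024}, the radius $R$ is given in advance. A minimizer of
the unconstrained objective whose path norm is at most $R$ also solves
problem~\eqref{eq:erm}, so it is covered as well.

The excess loss, the excess risk, and the empirical excess risk of $f$ are
\begin{gather*}
 g_f(z):=(f(\bm x)-y)^2-(f_\rho(\bm x)-y)^2\,,\\
 V(f):=\E g_f=\|f-f_\rho\|^2_{L^2_{\rho_X}}\,,\qquad
 V_{\bm z}(f):=\frac1n\sum_{i=1}^n g_f(z_i)\,.
\end{gather*}
We write $\pi_B(f):=\max\{-B,\min\{f,B\}\}$ for the clipped function.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

Besides Eq.~\eqref{eq:moment}, we use the two assumptions of \citet{liu2024}.

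\begin{assumption}[bounded data]\label{ass:data}
The support of $\rho_X$ lies in $[-1,1]^d$.
\end{assumption}
\begin{assumption}[Barron target]\label{ass:target}
$\|f_\rho\|_{\mathcal B}\leqslant R$, where $R>0$.
\end{assumption}
We replace $X$ by the support of $\rho_X$. Then $f_\rho$ and all $f\in\cH_R$ take
values in $[-R,R]$.

\subsection{Rademacher complexity and metric entropy}

The following is all we need to know about the capacity of the networks (see
Appendix~\ref{app:cells} for the proof).

\begin{proposition}[cells]\label{prop:cells}
Under Assumption~\ref{ass:data}, for every $\epsilon>0$ the class $\cH_R$ is a union
of at most $\exp((6/\epsilon)^d)$ sets, called cells, with the following property.
For every cell $\cF$, all $\bm x_1,\dots,\bm x_n\in X$ and all
$\bm L\in[0,\infty)^n$,
\[
 \E_\xi\sup_{f\in\cF}\sum_{i=1}^n\xi_iL_if(\bm x_i)
 \leqslant 3R\epsilon\sqrt{2\log 2d}\;\|\bm L\|_2\,.
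\]
\end{proposition}

Metric entropy plays no role in our proof, but a bound on it comes as a by-product.
Let $\mathscr N_2(\cG_1,t)$ be the supremum, over all empirical measures on $X$, of
the $L^2$ covering number of $\cG_1$ at radius $t$.

\begin{corollary}[metric entropy]\label{cor:entropy}
Under Assumption~\ref{ass:data}, there is a universal constant $c$ such that
$\log\mathscr N_2(\cG_1,t)\leqslant c\log(2d)\,t^{-\frac{2d}{d+2}}$ for all $t>0$.
\end{corollary}
\noindent{\bf Remark:} The corresponding bound of \citet[Section 4.2]{liu2024} has
$d$ in place of $\log 2d$.

\subsection{Convergence rates of the excess risk}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data}, \ref{ass:target} and Eq.~\eqref{eq:moment} hold, and
put $K:=2R+2\max\{1,C\}M$. Let $d,m,n\geqslant1$, $\lambda\geqslant0$ and
$0<\delta<1$. With probability at least $1-\delta$, every solution of
problem~\eqref{eq:erm} satisfies, for all $B\geqslant CM$,
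\[
 \|\pi_B(f_{\bm\theta^\star})-f_\rho\|^2_{L^2_{\rho_X}}
 \leqslant\|f_{\bm\theta^\star}-f_\rho\|^2_{L^2_{\rho_X}}
 \leqslant 4\lambda R+\Delta_R\,,
\]
where
\[
 \Delta_R:=\frac{12R^2}{m}+500K^2\sqrt{\log 2d}\;n^{-\frac{d+2}{2d+2}}
 +\frac{128K^2}{n}\log\frac2\delta\,.
\]
\end{theorem}

\noindent{\bf Remark:}
\textit{i}) The main theorem of \citet{liu2024} states that, for $d\geqslant5$,
$R\geqslant CM\geqslant1$ and large $B$, with probability $1-\delta$ some minimizer
satisfies
\begin{equation}\label{eq:source}
 \|\pi_B(f_{\bm\theta^\star})-f_\rho\|^2_{L^2_{\rho_X}}\lesssim
 \lambda+\frac{R^2}{m}+R^2d^{\frac13}n^{-\frac{d+2}{2d+2}}\log\frac4\delta
 +BCM^2e^{-\frac{B}{4CM^2}}\,.
\end{equation}
Theorem~\ref{thm:main} gives this bound without its last term. Indeed,
$\log 2d\leqslant d^{2/3}$, and $R\geqslant CM$ gives
$K\leqslant4R\max\{1,1/C\}$. The coefficient of $\lambda$ is of order $R$ in both
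results: their regularization error is $\lambda$ times the norm of $f_\rho$, and
this factor is absorbed in the symbol $\lesssim$.\\
\textit{ii}) If $\bm\theta^\star$ is feasible and minimizes the objective only up to
an error $\gamma$, the same proof adds $4\gamma$ to the bound.\\
\textit{iii}) If $4\lambda R>\Delta_{2R}$, the constraint in problem~\eqref{eq:erm}
can be dropped; see Appendix~\ref{app:free}.

\medskip
\noindent{\bf Discussion on the dimension dependence:}
An entropy bound with prefactor $d$, inserted in the inequality of \citet{wu2007},
yields $(d/n)^{\frac{d+2}{2d+2}}$, which grows at least like $\sqrt d$. Step~4 in
\citet[Appendix C.4.2]{liu2024} inserts the prefactor $d^{1/2}$ instead, and we do
not see how this follows from their entropy bound. Theorem~\ref{thm:main} confirms
that Eq.~\eqref{eq:source} holds with the stated factor $d^{1/3}$.

\section{Proof framework}\label{sec:frame}

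The hypotheses of Theorem~\ref{thm:main} are in force here and in
Appendix~\ref{app:main}, where the four statements below are proved.

\medskip
\noindent\underline{\bf 1) Error decomposition:}
For any $f_0\in\cG_R$, optimality gives
$V_{\bm z}(f_{\bm\theta^\star})\leqslant V_{\bm z}(f_0)+\lambda R$. Hence
\begin{equation}\label{eq:decomp}
 \tfrac14V(f_{\bm\theta^\star})\leqslant\lambda R+V_{\bm z}(f_0)+{\tt S}(\cH_R)\,,
 \qquad
 {\tt S}(\cF):=\sup_{f\in\cF}\big\{\tfrac14V(f)-V_{\bm z}(f)\big\}\,.
\end{equation}

\noindent\underline{\bf 2) Unbounded outputs:}
The labels enter only through a Bernstein-type calculation for a single function.
Define
\[
 U(z):=2R+2|y|\,,\qquad \Lambda(z):=e^{U(z)/(4K)}\,,\qquad \eta:=\frac1{16K^2}\,.
\]
\begin{lemma}\label{lem:moments}
We have $\E\Lambda^2\leqslant2$ and $\E[\Lambda^2U^2]\leqslant16K^2$. Every
$f\in\cH_R$ satisfies $|g_f|\leqslant KU$ and
\[
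 \E e^{-\eta g_f}\leqslant e^{-\eta V(f)/2}\,,\qquad
 \E e^{\eta g_f}\leqslant e^{3\eta V(f)/2}\,.
\]
\end{lemma}

\noindent\underline{\bf 3) Regularization error:}
We choose $f_0$ by Maurey's sampling argument, as in \citet{barron1993}.
\begin{proposition}\label{prop:reg}
There is a nonrandom $f_0\in\cG_R$ such that, with probability at least
$1-\delta/2$,
\[
 V_{\bm z}(f_0)\leqslant\frac{3R^2}{m}+\frac{16K^2}{n}\log\frac2\delta\,.
\]
\end{proposition}

\noindent\underline{\bf 4) Sample error:}
The next lemma passes from a single function to a whole cell.
\begin{lemma}[exponential symmetrization]\label{lem:sym}
Let $\cF$ be a finite set. Let $\ell_f$, $f\in\cF$, and $\Lambda\geqslant1$ be any
measurable functions of $z$ with $\E e^{\ell_f}\leqslant1$,
$e^{\ell_f}\leqslant\Lambda$ and $\E|\Lambda\ell_f|<\infty$. Then, for all real
numbers $A_f$,
\begin{equation}\label{eq:sym}
 \log\E\exp\max_{f\in\cF}\Big\{A_f+\sum_{i=1}^n\ell_f(z_i)\Big\}
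 \leqslant
 \E\max_{f\in\cF}\Big\{A_f+2\sum_{i=1}^n\xi_i\Lambda(z_i)\ell_f(z_i)\Big\}\,.
\end{equation}
\end{lemma}
Applying it on each cell of Proposition~\ref{prop:cells} and summing gives a sample
error of order $\epsilon\sqrt{\log(2d)/n}+(6/\epsilon)^d/n$. Balancing the powers of
$n$ produces the rate.
\begin{proposition}\label{prop:sample}
With probability at least $1-\delta/2$,
\[
 {\tt S}(\cH_R)\leqslant125K^2\sqrt{\log 2d}\;n^{-\frac{d+2}{2d+2}}
 +\frac{16K^2}{n}\log\frac2\delta\,.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inserting Propositions~\ref{prop:reg} and~\ref{prop:sample} in
Eq.~\eqref{eq:decomp} gives $V(f_{\bm\theta^\star})\leqslant4\lambda R+\Delta_R$. By
Eq.~\eqref{eq:moment} with $p=1$ we have $|f_\rho|\leqslant CM\leqslant B$, so
$|\pi_B(f)-f_\rho|\leqslant|f-f_\rho|$ for every $f$.
\end{proof}

\section{Conclusion and discussion}

The rate $n^{-\frac{d+2}{2d+2}}$ follows from two nets at a single scale, one for
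directions and one for weights, together with an inequality proved one sample at a
time. The only properties of the ReLU that we use are positive homogeneity and the
Lipschitz bound. The exponent is that of \citet{liu2024} and falls short of the
minimax exponent in \citet{yang2024}. We leave open whether cells adapted to the
piecewise linearity of the ReLU reach that exponent as simply.

\appendix

\section{Estimation of Rademacher complexity and covering number}\label{app:cells}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
By scaling, take $R=1$. Write $W(f):=\sum_i\xi_iL_if(\bm x_i)$, which is linear in
$f$, and $\omega:=\sqrt{2\log 2d}\,\|\bm L\|_2$. For a center
$\bm v\in\mathbb R^d$, a radius $r>0$ and a sign $s$,
Lemma~\ref{lem:aux}(a) and (b) give
\begin{equation}\label{eq:group}
 \E_\xi\sup_{\|\bm w-\bm v\|_1\leqslant r}W(s\sigma_{\bm w})
 \leqslant\E_\xi\sup_{\|\bm w-\bm v\|_1\leqslant r}
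 \Big\langle\bm w,\sum_i\xi_iL_i\bm x_i\Big\rangle
 =r\,\E_\xi\Big\|\sum_i\xi_iL_i\bm x_i\Big\|_\infty\leqslant r\omega\,.
\end{equation}
The equality holds because the contribution of $\bm v$ has mean zero.

Let $W^*:=\sup_{\|\bm w\|_1\leqslant1}|W(\sigma_{\bm w})|$. It is at most the sum of
the two nonnegative suprema on the left of Eq.~\eqref{eq:group} with $\bm v=\bm0$,
$r=1$ and $s=\pm1$. Thus $\E_\xi W^*\leqslant2\omega$. Since $W\leqslant W^*$ on
$\cH_1$, a single cell suffices when $\epsilon\geqslant1$. Now let $\epsilon<1$.

\medskip
\noindent{\bf Step 1: a net for the directions.}
By Lemma~\ref{lem:aux}(c), the $\ell_1$ unit sphere has an $\epsilon$-net with at
most $2d(3/\epsilon)^{d-1}$ points. Each net point $\bm v$ and each sign $s$ define a
group $\{s\sigma_{\bm w}:\|\bm w\|_1=1,\ \|\bm w-\bm v\|_1\leqslant\epsilon\}$. Call
the groups $D_1,\dots,D_J$, where $J\leqslant4d(3/\epsilon)^{d-1}$. Assigning each
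signed neuron to a group that contains it, we can write any $f\in\cH_1$ as
\begin{equation}\label{eq:rep}
 f=\sum_{j=1}^Jp_ju_j\,,\qquad u_j\in\operatorname{conv}D_j\,,\qquad
 \bm p\in P:=\{\bm p\in[0,\infty)^J:\|\bm p\|_1\leqslant1\}\,.
\end{equation}

\noindent{\bf Step 2: a net for the weights.}
Let $Q$ be an $\epsilon$-net of $P$ with $|Q|\leqslant(3/\epsilon)^J$. For
$\bm q\in Q$, the cell $\cF_{\bm q}$ consists of all $f$ that have a
representation~\eqref{eq:rep} with $\|\bm p-\bm q\|_1\leqslant\epsilon$. The cells
cover $\cH_1$ and do not depend on the $\bm x_i$ or on $\bm L$. Using
$\log t\leqslant t/2$ and $2d\leqslant2^d$,
\[
 \log|Q|\leqslant4d(3/\epsilon)^{d-1}\log(3/\epsilon)
 \leqslant2d(3/\epsilon)^d\leqslant(6/\epsilon)^d\,.
\]
Every $f\in\cF_{\bm q}$ satisfies
\[
 W(f)=\sum_jq_jW(u_j)+\sum_j(p_j-q_j)W(u_j)
 \leqslant\sum_jq_j\sup_{u\in D_j}W(u)+\epsilon W^*\,.
\]
The right-hand side does not depend on $f$, and $\bm q$ is not random. By
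Eq.~\eqref{eq:group}, its expectation is at most
$\epsilon\omega+2\epsilon\omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Let $\bm\gamma$ be a standard Gaussian vector in $\mathbb R^n$. Sudakov's inequality
\citep[Theorem 3.18]{ledoux1991} says that the logarithm of the Euclidean covering
number of a bounded set $T\subset\mathbb R^n$ at radius $r$ is at most a universal
constant times $r^{-2}(\E\sup_{\bm u\in T}\langle\bm\gamma,\bm u\rangle)^2$. Since
$\bm\gamma$ has the law of $(\xi_i|\gamma_i|)_i$, Proposition~\ref{prop:cells} with
$L_i=|\gamma_i|$ gives
$\E\sup_{f\in\cF}\sum_i\gamma_if(\bm x_i)\leqslant3\epsilon\sqrt{2n\log 2d}$ for each
cell of $\cH_1$. Covering every cell at radius $r=t\sqrt n$ yields
\[
 \log\mathscr N_2(\cG_1,t)\leqslant(6/\epsilon)^d+c'\log(2d)\,\epsilon^2/t^2
\]
with $c'$ universal. Take $\epsilon=6t^{2/(d+2)}$.
\end{proof}

\section{Proofs for Theorem~\ref{thm:main}}\label{app:main}

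\subsection{Proof of the moment bounds}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For $p\geqslant1$, Minkowski's inequality and Eq.~\eqref{eq:moment} give
\[
 \E[U^p\mid\bm x]^{1/p}\leqslant2R+2(Cp!)^{1/p}M\leqslant(p!)^{1/p}K\,.
\]
Expanding $\Lambda^2=e^{U/(2K)}$ in its power series, we get
\[
 \E[\Lambda^2\mid\bm x]\leqslant\sum_{p\geqslant0}2^{-p}=2\,,\qquad
 \E[\Lambda^2U^2\mid\bm x]\leqslant K^2\sum_{p\geqslant0}(p+1)(p+2)2^{-p}=16K^2\,.
\]
The map $t\mapsto(t-y)^2$ is $U$-Lipschitz on $[-R,R]$. Therefore
$|g_f|\leqslant U|f-f_\rho|\leqslant KU$, and so
$e^{\eta|g_f|}\leqslant\Lambda^2$. Now use $e^t\leqslant1+t+\frac12t^2e^{|t|}$ and
condition on $\bm x$:
\[
 \E e^{\pm\eta g_f}
 \leqslant1\pm\eta V(f)+\tfrac12\eta^2\,\E\big[(f-f_\rho)^2\Lambda^2U^2\big]
 \leqslant1+\big(\pm1+\tfrac12\big)\eta V(f)\,.
\]
Both claims follow from $1+t\leqslant e^t$.
\end{proof}

\subsection{Proof of the regularization error}

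\begin{proof}[Proof of Proposition~\ref{prop:reg}]
If $f_\rho=0$, take $f_0=0$. Otherwise, choose a measure $\mu$ representing $f_\rho$
with $0<r:=\E_\mu[|a|\|\bm w\|_1]\leqslant R+R/\sqrt m$. Reweighting $\mu$ by the
density $|a|\|\bm w\|_1/r$ gives $f_\rho=r\,\E u$ for the random neuron
$u=\operatorname{sign}(a)\,\sigma_{\bm w/\|\bm w\|_1}$, which is bounded by one.

For independent copies $u_1,\dots,u_m$, the network
$\min\{r,R\}\frac1m\sum_ku_k$ lies in $\cG_R$. At each $\bm x$, its variance and its
squared bias are both at most $R^2/m$. So some realization $f_0$ has
$V(f_0)\leqslant2R^2/m$. For this $f_0$, Lemma~\ref{lem:moments} gives
$\E e^{\eta nV_{\bm z}(f_0)}\leqslant e^{3\eta nR^2/m}$, and Markov's inequality
gives the claim.
\end{proof}

\subsection{Proof of the sample error}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
{\bf Step 1: one sample.}
Adding a constant to all $A_f$ shifts both sides equally. So assume that
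$A_f\leqslant0$ for all $f$ and $A_o=0$ for some $o\in\cF$. Fix $z$ and put
$D:=\max_f\{A_f+\ell_f-\ell_o\}\geqslant0$. Since
$e^{\ell_o+D}\leqslant\Lambda$ and $1-e^{-D}\leqslant D$,
\begin{align*}
 e^{\ell_o+D}-e^{\ell_o}\leqslant\Lambda D
 &\leqslant\tfrac12\max_f\{A_f+2\Lambda(\ell_f-\ell_o)\}
 &&\text{[since $2\Lambda A_f\leqslant A_f$]}\\
 &\leqslant\E_\xi\max_f\{A_f+2\xi\Lambda(\ell_f-\ell_o)\}
 &&\text{[take $f=o$ when $\xi=-1$]}\\
 &=\E_\xi\max_f\{A_f+2\xi\Lambda\ell_f\}
 &&\text{[since $\E\xi=0$]}\,.
\end{align*}
Take expectations over $z$, and use $\E e^{\ell_o}\leqslant1$ and
$\log t\leqslant t-1$. This is Eq.~\eqref{eq:sym} for $n=1$.

\medskip
\noindent{\bf Step 2: induction on $n$.}
Let $\E'$ average over $(z_i,\xi_i)_{i<n}$ and let $\E_n$ average over $z_n$. Put
\[
 A'_f:=A_f+2\sum_{i<n}\xi_i\Lambda(z_i)\ell_f(z_i)\,,\qquad
 G:=\max_f\{A'_f+\ell_f(z_n)\}\,,\qquad b:=\log\E_ne^G\,.
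\]
Here $b$ is integrable, since
$\min_f\E\ell_f\leqslant b-\max_fA'_f\leqslant\log|\cF|$. For fixed $z_n$, apply the
induction hypothesis to the numbers $A_f+\ell_f(z_n)$. It shows that the left-hand
side of Eq.~\eqref{eq:sym} is at most $\log\E_ne^{\E'G}$. By Jensen's inequality,
\[
 \E_ne^{\E'(G-b)}\leqslant\E'\E_ne^{G-b}=1\,,\qquad\text{that is,}\qquad
 \log\E_ne^{\E'G}\leqslant\E'b\,.
\]
Finally, Step~1 applied to the numbers $A'_f$ shows that $\E'b$ is at most the
right-hand side of Eq.~\eqref{eq:sym}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
{\bf Step 1: one cell.}
Let $\cF$ be a finite subset of a cell from Proposition~\ref{prop:cells}, and set
\[
 \ell_f:=\eta\big(\tfrac12V(f)-g_f\big)\,,\qquad A_f:=-\tfrac14\eta nV(f)\,.
\]
Lemma~\ref{lem:moments} gives $\E e^{\ell_f}\leqslant1$. Since
$V(f)\leqslant4R^2\leqslant KU$, it also gives
$|\ell_f|\leqslant2\eta KU\leqslant\log\Lambda$ and hence
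$\E|\Lambda\ell_f|\leqslant\E\Lambda^2<\infty$. So Lemma~\ref{lem:sym} applies. With
$T:=\sum_i\xi_i\Lambda(z_i)$, it yields
\[
 \frac1\eta\log\E e^{\eta n{\tt S}(\cF)}
 \leqslant\E\max_{f\in\cF}V(f)\Big(T-\frac n4\Big)
 +2\,\E\max_{f\in\cF}\sum_{i=1}^n\xi_i\big(-\Lambda(z_i)g_f(z_i)\big)\,.
\]
The first term is at most $2K^2$, because $0\leqslant V(f)\leqslant K^2$,
$T-n/4\leqslant T^2/n$ and $\E T^2\leqslant2n$.

For the second term, condition on $\bm z$. The quantity $-\Lambda(z_i)g_f(z_i)$ is a
Lipschitz function of $f(\bm x_i)\in[-R,R]$ with constant
$L_i:=\Lambda(z_i)U(z_i)$. By Lemma~\ref{lem:aux}(a) and
Proposition~\ref{prop:cells}, the term is at most
$6R\epsilon\sqrt{2\log 2d}\;\E\|\bm L\|_2$. Lemma~\ref{lem:moments} gives
$\E\|\bm L\|_2\leqslant4K\sqrt n$, and $2R\leqslant K$. Therefore
\begin{equation}\label{eq:cell}
 \frac1\eta\log\E e^{\eta n{\tt S}(\cF)}
 \leqslant2K^2+12K^2\epsilon\sqrt{2n\log 2d}\,.
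\end{equation}
Each cell has a countable subset that is dense in the uniform norm, and $V$ and
$V_{\bm z}$ are continuous in that norm. So ${\tt S}$ of a cell is measurable, and
Eq.~\eqref{eq:cell} holds for the whole cell by monotone convergence.

\medskip
\noindent{\bf Step 2: union bound.}
The variable $e^{\eta n{\tt S}(\cH_R)}$ is at most the sum of
$e^{\eta n{\tt S}(\cF)}$ over the cells. By Eq.~\eqref{eq:cell} and Markov's
inequality, with probability at least $1-\delta/2$,
\[
 n{\tt S}(\cH_R)\leqslant K^2\Big(2+12\epsilon\sqrt{2n\log 2d}
 +16(6/\epsilon)^d+16\log\frac2\delta\Big)\,.
\]
Choose $\epsilon=6n^{-\frac1{2d+2}}$, so that
$(6/\epsilon)^d=\epsilon\sqrt n/6=n^{\frac d{2d+2}}\geqslant1$. Divide by $n$ and use
$18+72\sqrt{2\log 2d}\leqslant125\sqrt{\log 2d}$.
\end{proof}

\subsection{Removing the constraint}\label{app:free}

This subsection justifies Remark~\textit{iii}) and is not needed for
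Theorem~\ref{thm:main}. It uses a convexity argument familiar from the analysis of
the lasso \citep{vdgeer2008}. Let $4\lambda R>\Delta_{2R}$, where $\Delta_{2R}$ is
$\Delta_R$ with $R$ replaced by $2R$, also inside $K$. Apply
Proposition~\ref{prop:reg} with radius $R$ and Proposition~\ref{prop:sample} with
radius $2R$. With probability at least $1-\delta$,
\begin{equation}\label{eq:free}
 V_{\bm z}(f_0)+{\tt S}(\cH_{2R})\leqslant\tfrac14\Delta_{2R}<\lambda R\,.
\end{equation}
Write $f_0=f_{\bm\theta_0}$ with $\|\bm\theta_0\|_{\cP}\leqslant R$, and let
$\bm\theta^\star$ minimize the unconstrained objective. Suppose that
$\|\bm\theta^\star\|_{\cP}>2R$. Choose $t\in(0,1)$ with
$(1-t)\|\bm\theta_0\|_{\cP}+t\|\bm\theta^\star\|_{\cP}=2R$, so that
$f:=(1-t)f_0+tf_{\bm\theta^\star}\in\cH_{2R}$. Convexity of $V_{\bm z}$ and
optimality of $\bm\theta^\star$ give
$V_{\bm z}(f)+2\lambda R\leqslant V_{\bm z}(f_0)+\lambda R$. Then
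${\tt S}(\cH_{2R})\geqslant-V_{\bm z}(f)\geqslant\lambda R-V_{\bm z}(f_0)$, which
contradicts Eq.~\eqref{eq:free}. Hence $f_{\bm\theta^\star}\in\cH_{2R}$, and
Eq.~\eqref{eq:decomp} with ${\tt S}(\cH_{2R})$ gives
$V(f_{\bm\theta^\star})\leqslant4\lambda R+\Delta_{2R}$.

\section{Auxiliary lemmas}\label{app:aux}

The following facts and their proofs are standard; see, e.g.,
\citet{ledoux1991} and \citet{massart2000}.

\begin{lemma}\label{lem:aux}
\emph{(a)} Let $I$ be an interval, let $T\subset I^n$ be bounded and nonempty, and
let $\phi_i:I\to\mathbb R$ be $L_i$-Lipschitz. Then
$\E_\xi\sup_{\bm t\in T}\sum_i\xi_i\phi_i(t_i)
\leqslant\E_\xi\sup_{\bm t\in T}\sum_i\xi_iL_it_i$.

\noindent\emph{(b)} If $\bm x_1,\dots,\bm x_n\in[-1,1]^d$, then
$\E_\xi\|\sum_i\xi_iL_i\bm x_i\|_\infty\leqslant\sqrt{2\log 2d}\,\|\bm L\|_2$.

\noindent\emph{(c)} Let $0<\epsilon\leqslant1$. Every subset of the $\ell_1$ unit
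ball of $\mathbb R^k$ has an $\epsilon$-net with at most $(3/\epsilon)^k$ points. The
$\ell_1$ unit sphere has one with at most $2k(3/\epsilon)^{k-1}$ points.
\end{lemma}

\begin{proof}
(a) Fix all signs except $\xi_i$, and let $A(\bm t)$ be the sum of the other terms.
Twice the average over $\xi_i$ equals
\[
 \sup_{\bm s,\bm t}\{A(\bm s)+A(\bm t)+\phi_i(s_i)-\phi_i(t_i)\}
 \leqslant\sup_{\bm s,\bm t}\{A(\bm s)+A(\bm t)+L_i|s_i-t_i|\}\,.
\]
By symmetry in $\bm s$ and $\bm t$, the absolute value can be dropped. So replacing
$\phi_i(t_i)$ by $L_it_i$ does not decrease the expectation. Do this for each $i$.

(b) Let $Y$ denote the norm in question. For $s>0$, Jensen's inequality and
$\cosh t\leqslant e^{t^2/2}$ give
$e^{s\E Y}\leqslant\E e^{sY}\leqslant2d\,e^{s^2\|\bm L\|_2^2/2}$. Optimize over $s$.

(c) A maximal $\epsilon$-separated subset is an $\epsilon$-net. The open balls of
radius $\epsilon/2$ around its points are disjoint and lie in the ball of radius
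$1+\epsilon/2$. Comparing volumes bounds their number by
$(2/\epsilon+1)^k\leqslant(3/\epsilon)^k$. For the sphere, these balls also avoid the
ball of radius $1-\epsilon/2$. Their number is then at most
$(2/\epsilon+1)^k-(2/\epsilon-1)^k\leqslant2k(3/\epsilon)^{k-1}$.
\end{proof}

\end{document}
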